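\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{oracle}{Oracle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\xn}{x^{\mathrm{nat}}}
\newcommand{\xnh}{\hat x^{\mathrm{nat}}}
\newcommand{\Rn}{R_{\mathrm{nat}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}
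\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Optimal Regret for Online Control of\\ Unknown Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret for nonstochastic
control of an unknown time-varying linear system against Disturbance Response
policies. Minasyan, Gradu, Simchowitz and Hazan proved a bound of
$\Ot(|I|\sqrt{\Var_I}+T^{2/3})$ on every interval $I\subseteq[T]$, where
$\Var_I$ is the mean squared deviation of the dynamics. We improve it to
$\Ot(V_I+T^{1/6}\sqrt{|I|})$. Here $V_I$ is the total \emph{absolute}
deviation, which never exceeds $|I|\sqrt{\Var_I}$ and can be polynomially smaller.

The same efficient algorithm has total regret
$\Ot(\sum_j(V_{I_j}+|I_j|^{2/3}))$ over every partition of the horizon into
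intervals $I_j$, with a separate comparator on each. For a system with $k$
regimes and $C$ faulty rounds this is $\Ot(C+k^{1/3}T^{2/3})$, and neither $k$
nor $C$ needs to be known.

We also show that each term is necessary. In particular, regret
$\Omega(T^{2/3}/\log T)$ is unavoidable even for a time-invariant system with a
fixed, known convex cost. The exponent $2/3$ of Hazan, Kakade and Singh for
unknown systems is therefore optimal over convex costs of at most quadratic growth.
\end{abstract}

\section{Introduction}

A controller that does not know its system has to pay for experiments. For
linear time-invariant (LTI) systems, the resulting regret is $\Ot(\sqrt T)$ if
the disturbances are i.i.d.\ Gaussian \cite{CCK} or the costs are strongly convex
\cite{Sim}. With neither assumption, the best known rate is $T^{2/3}$
\cite{HKS,SSH}.

When the dynamics change, old experiments become obsolete, and the controller
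must also decide when to run new ones. This paper concerns linear time-varying
(LTV) systems
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t
\end{equation}
with unknown matrices, adversarial disturbances and adversarial convex costs.
The main theorem of Minasyan, Gradu, Simchowitz and Hazan \cite{MGSH} bounds the
expected regret on each interval $I$, against Disturbance Response (\textsc{Drc})
policies of length $m$, by
\begin{equation}\label{eq:old}
\Ot\Big(Lm\big(|I|\sqrt{\Var_I}+d_uT^{2/3}\big)\Big).
\end{equation}
Here $L$ is the scale of the costs and $d_u$ is the input dimension. They also
show that the first term is needed on a family of systems whose deviations have
comparable size in every round.

This leaves three questions. Must rare, large deviations cost as much as
\eqref{eq:old} suggests? Must the learner pay $T^{2/3}$ again after each change
of regime? And is $T^{2/3}$ needed at all? We answer no to the first two and yes
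to the third.

\subsection{Contributions}

We keep the model, assumptions and \textsc{Drc} benchmark of \cite{MGSH}. The
table suppresses logarithms and problem parameters. In its last two rows, each
regime has its own comparator.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Setting & From \eqref{eq:old} & This paper\\ \hline
Any interval $I$ & $|I|\sqrt{\Var_I}+T^{2/3}$ & $V_I+T^{1/6}\sqrt{|I|}$\\
$C$ faulty rounds & $\sqrt{CT}+T^{2/3}$ & $C+T^{2/3}$\\
Total drift $\Delta$ & $\Delta^{1/2}T^{5/6}+T^{2/3}$ & $\Delta^{1/4}T^{3/4}+T^{2/3}$\\
$k$ regimes, upper bound & $kT^{2/3}$ & $k^{1/3}T^{2/3}$\\
$k$ regimes, lower bound & & $k^{1/3}T^{2/3}$\\ \hline
\end{tabular}
\end{center}

\textbf{A sharper regret bound.} All the new upper bounds come from one algorithm
and one inequality (Theorem~\ref{thm:main}). The algorithm receives no information
about how the system varies. The inequality also improves the dependence on $m$
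and $d_u$ in \eqref{eq:old}, and drops the condition $m\le\sqrt T$ under which
\eqref{eq:old} was proved.

\textbf{Matching lower bounds.} We prove that the $T^{2/3}$ rate is optimal for
LTI systems, and more generally that a regime of length $n$ costs
$\widetilde\Omega(n^{2/3})$ (Theorem~\ref{thm:lb}). To our knowledge, the best
earlier lower bound for LTI systems was of order $\sqrt T$. We also prove that
every algorithm attaining the optimal LTI rate must pay
$\widetilde\Omega(T^{1/6}\sqrt{|I|})$ on some interval of any given length
$|I|\ge T^{1/3}$ (Theorem~\ref{thm:trade}).

\textbf{Exploration driven by detected error.} The main new algorithmic idea is
a rule for choosing the exploration rate. A discrepancy found while testing with
probability $q$ triggers a burst of $\Ot(1/q)$ further tests. An isolated fault is
noticed with probability $q$, so it costs $\Ot(1)$ tests in expectation. Frequent
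lasting changes keep the testing rate high.

\subsubsection*{Paper Structure}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:results} presents the
lower bounds, the estimator and the control algorithm, in that order.
Section~\ref{sec:disc} lists open questions. Complete proofs are in the appendices.

\subsection{Related Work}

\textbf{Low-regret control:} The nonstochastic model is due to \cite{ABHKS}. The
$T^{2/3}$ bound for unknown LTI systems was proved in \cite{HKS} and extended to
partial observation in \cite{SSH}, which introduced the \textsc{Drc} parametrization
to online control. A $\sqrt T$ lower bound already holds for online LQR \cite{SF}.
Theorem~\ref{thm:lb} shows that the $\sqrt T$ upper bounds of \cite{CCK,Sim} have no
common extension to adversarial noise and all convex costs of quadratic growth.

\textbf{Unknown LTV dynamics:} Adaptive regret \cite{HS} was brought to the control
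of known LTV systems in \cite{GHM}. The closest work to ours is \cite{MGSH}. We reuse
its reduction from control to estimation with a costly oracle, and replace both
subroutines. The quantity $T^{1/6}\sqrt{|I|}$ already occurs inside that paper's
proof, next to an additive $\sqrt T$, as the effect of a fixed exploration rate.
Muthirayan, Du, Shen and Khargonekar \cite{MDSK} obtain $\Ot(k^{1/5}T^{4/5})$ with
high probability for $k$ changes, using $k$ to tune their algorithm. Their model is
not formally comparable with ours: disturbances are observed, the benchmark consists
of Disturbance Action policies, and either the disturbances are matched or the costs
are linear.

\textbf{Nonstationarity and corruption:} Random tests at many scales are an
established way to adapt to an unknown number of changes \cite{AGO,WL}, and bandit
bounds that add over the lengths of the regimes appear in \cite{SK}. Random
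subsampling as a defence against corruption is used in \cite{LMP,WDZ}. Our estimator
draws on both ideas, and selects a scale by Lepski's method \cite{Lep}.

\textbf{Switching costs:} Our hard disturbance is the multi-scale random walk of
Dekel, Ding, Koren and Peres \cite{DDKP}, and our information bound adapts their
argument. Its relevance to losses with memory under \emph{bandit} feedback is known
\cite{SSNH}. Here the cost is known and the state is fully observed. The bandit
structure arises because the learner cannot separate $Bu_t$ from $w_t$. For the upper
bound we use strongly adaptive online learning with switching costs \cite{DM,ZJYY}.

\section{Problem Setting}\label{sec:setting}

In \eqref{eq:sys} we have $x_t\in\R^{d_x}$, $u_t\in\R^{d_u}$, $x_1=0$ and $T\ge2$. An
oblivious adversary fixes $(A_t,B_t,w_t,c_t)_{t\le T}$ in advance. In round $t$ the
learner chooses $u_t$, pays $c_t(x_t,u_t)$, and then sees $x_{t+1}$ and the function
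$c_t$. Upper bounds are stated for each fixed sequence, with expectation over the
learner's randomness, so they can be averaged over random sequences.

\textbf{Adaptive regret.} For an interval $I\subseteq[T]$ and a policy class $\Pi$, let
\[
\Reg_I=\sum_{t\in I}c_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_{t\in I}c_t(x_t^\pi,u_t^\pi),
\]
where $(x^\pi_t,u^\pi_t)$ is the trajectory of $\pi$ run from round $1$. A
\emph{partition} always means a partition into consecutive nonempty intervals, which
we call \emph{pieces}. If $I_1,\dots,I_k$ partition $I$, then
$\Reg_I\le\sum_j\Reg_{I_j}$.

\textbf{Key objects.} Let $\xn_t$ be the state under zero input, and set all signals
to zero for $t\le0$. The Markov operator $G_t=(G_t^{[i]})_{i\ge0}$ has blocks
$G_t^{[i]}=A_t\cdots A_{t-i+1}B_{t-i}$ for $i<t$, so that
\begin{equation}\label{eq:markov}
x_{t+1}=\xn_{t+1}+\sum_{i\ge0}G_t^{[i]}u_{t-i}.
\end{equation}
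Blocks with $i\ge t$ multiply zero inputs. They may be set to zero, or to any other
values consistent with Assumption~\ref{a:G}.

\textbf{Assumptions.} The following are the assumptions of \cite{MGSH}. The learner
knows $T$ and the constants $\Rn,R_G\ge1$, $\rho\in(0,1)$ and $L>0$.

\begin{assumption}\label{a:nat}
$\|\xn_t\|\le\Rn$ for every $t$.
\end{assumption}
\begin{assumption}\label{a:G}
$\sum_{i\ge h}\|G_t^{[i]}\|_\op\le R_G\rho^h$ for every $t$ and every $h\ge0$.
\end{assumption}
\begin{assumption}\label{a:cost}
Each $c_t$ is convex, $0\le c_t(x,u)\le L\max\{1,\|x\|^2+\|u\|^2\}$, and all its
subgradients satisfy $\|\nabla c_t(x,u)\|\le L\max\{1,\|x\|+\|u\|\}$.
\end{assumption}

\subsection{Benchmark Policy Class}

\begin{definition}[\textsc{Drc} policies]
For $m\ge1$ and $R_M\ge1$, let
$\cM=\{(M^{[i]})_{i<m}:\sum_i\|M^{[i]}\|_\op\le R_M\}$. The class $\Pi$ consists of
the policies $u_t^M=\sum_{i<m}M^{[i]}\xn_{t-i}$ with $M\in\cM$.
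\end{definition}

\paragraph{Notation.} For a sequence of blocks $G$, we write $\|G\|$ for the operator
norm of the block row $[G^{[0]},G^{[1]},\dots]$ and $\|G\|_F$ for its Frobenius norm.
Thus $\|G\|\le\|G\|_F$ and $\|G_t\|\le R_G$. From now on
$h=\lceil\log T/\log(1/\rho)\rceil$, and $\bar G$ denotes the first $h$ blocks of $G$.
The symbol $\lesssim$ hides a fixed polynomial in $\Rn,R_G,R_M,h$ and $\log T$, as does
the notation $\Ot^\star$ of \cite{MGSH}. The symbols $O$ and $\Omega$ hide absolute
constants. A tilde hides, in addition, logarithms of $T$ and the problem parameters
that are not displayed.

\section{Optimal Regret over Disturbance Response Policies}\label{sec:results}

We measure changes in the dynamics by a first moment.

\begin{definition}
The \emph{absolute variability} of the system on an interval $I$ is
\[
V_I=\inf_G\sum_{t\in I}\|G_t-G\|.
\]
\end{definition}

The quantity in \eqref{eq:old} is $\Var_I=\min_G|I|^{-1}\sum_{t\in I}\|G_t-G\|_F^2$.
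By Cauchy--Schwarz,
\begin{equation}\label{eq:compare}
V_I\le|I|\sqrt{\Var_I}.
\end{equation}

\begin{example}[Actuator dropouts]
Take a scalar system with $A_t=0$. Let $B_t=1$, except on $\lfloor T^{2/3}\rfloor$
rounds where $B_t=0$. Then $T\sqrt{\Var_{[T]}}$ has order $T^{5/6}$, while $V_{[T]}$
has order $T^{2/3}$.
\end{example}

\subsection{A \texorpdfstring{$T^{2/3}$}{T\^{}(2/3)} Regret Lower Bound}

The hard instances have three states and one input. For $\theta_t,\omega_t\in[-1,1]$,
let
\begin{equation}\label{eq:hard}
\begin{gathered}
A_t=0,\qquad B_t=(\theta_t,1,0)^\top,\qquad w_t=(\omega_t,0,1)^\top,\\
c_t(x,u)=|x[1]+2|+|u-x[2]|+(u^2-1)_+.
\end{gathered}
\end{equation}
The assumptions hold with $\Rn=R_G=2$, $\rho=1/2$ and $L=6$. The first term of the
cost rewards inputs of sign opposite to $\theta_t$. Since $x_t[2]=u_{t-1}$, the second
charges for changing the input. The third makes it expensive to identify $\theta_t$
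with a few very large inputs.

\begin{theorem}\label{thm:lb}
For every randomized algorithm and every partition $I_1,\dots,I_k$ of $[T]$, there is
an instance \eqref{eq:hard}, with $\theta_t$ constant on each piece, such that
\[
\sum_{j=1}^k\E[\Reg_{I_j}]\ \ge\ \sum_{j=1}^k
\left(\frac{|I_j|^{2/3}}{600\log_2(2|I_j|)}-8\right).
\]
In particular, for large $T$ every algorithm has expected regret
$\Omega(T^{2/3}/\log T)$ on some LTI instance.
\end{theorem}

The LTI bound also holds against Disturbance Action policies and strongly stable state
feedback, and for systems with a well-conditioned square matrix $B$
(Appendix~\ref{app:variants}). The next theorem describes what a guarantee on the whole
horizon forces on shorter intervals.

\begin{theorem}\label{thm:trade}
Let $\mathcal R>0$, and suppose an algorithm has $\E[\Reg_{[T]}]\le\mathcal R$ on every
instance \eqref{eq:hard} with $\theta_t\equiv0$. Then for each $n\in[T]$ there are an
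instance \eqref{eq:hard} in which $\theta_t$ changes at most once, and an interval $I$
with $|I|=n$ and $V_I=0$, such that
\[
\E[\Reg_I]\ \ge\ \frac{\min\{n,\sqrt{nT/\mathcal R}\}}{2000\,(\log_2 2n)^{3/2}}-8 .
\]
\end{theorem}

For $\mathcal R=\Ot(T^{2/3})$ and $n\ge T^{1/3}$, this is
$\widetilde\Omega(T^{1/6}\sqrt n)$. Both theorems are proved in Appendix~\ref{app:lb}.

\subsection{Robust Estimation of Time-Varying Sequences}

As in \cite{MGSH}, we isolate system identification as a prediction problem. Consider a
finite-dimensional space with a Euclidean norm $\|\cdot\|_F$ and a second norm
$\|\cdot\|\le\|\cdot\|_F$. Targets $z_1,\dots,z_N$ with $\|z_\tau\|\le1$ are fixed in
advance. In step $\tau$ the learner predicts $\hat z_\tau$ and then chooses
$q_\tau\in\{0,1\}$.

\begin{oracle}\label{orc}
If $q_\tau=1$, the learner receives $\tilde z_\tau$ with $\|\tilde z_\tau\|_F\le R$,
where $R\ge1$ is known. Given the past and the learner's coins in step $\tau$, the mean
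of $\tilde z_\tau$ is $z_\tau$. If $q_\tau=0$, the learner receives nothing.
\end{oracle}

Put $\Lambda=\lceil\log_2(2N)\rceil$ and $\kappa=\lceil4R^2\ln(2N)\rceil$. We run one
tracker (Algorithm~\ref{alg:track}) for each accuracy $\eps_l=2^{-l}$,
$l=1,\dots,\Lambda$. A tracker divides time into windows of length $\kappa/\eps^3$. At
this length, measuring a window to accuracy $\eps$ costs as much as being wrong by
$\eps$ throughout it. The tracker measures, or \emph{audits}, window $a$ with
probability $1/g_a$.

\begin{algorithm}[ht]
\caption{\textsc{Track}$(\eps)$}\label{alg:track}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $n=\kappa/\eps^3$, stored value $y=0$, alarm set
$\mathcal E=\emptyset$
\For{windows $W_a=\{(a-1)n+1,\dots,an\}$, $a=1,2,\dots$, stopping after step $N$}
\State $g_a=\min\Big\{a^{1/3},\ \min_{e\in\mathcal E}
\max\big\{(a-e)^{1/3},\ \tfrac{a-e}{2g_e}\big\}\Big\}$
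\State Draw $b_a\sim\mathrm{Bernoulli}(1/g_a)$
\If{$b_a=1$}
\State In each step $\tau\in W_a$, draw $\chi_\tau\sim\mathrm{Bernoulli}(\eps)$ and
request a query if $\chi_\tau=1$
\State At the end of the window, set
$y_a=(n\eps)^{-1}\sum_{\tau\in W_a}\chi_\tau\tilde z_\tau$
\State If $\|y_a-y\|>4\eps$, raise an \emph{alarm}: add $a$ to $\mathcal E$
\State $y\gets y_a$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The estimator \textsc{Multi-Track} combines the trackers. It sets $q_\tau=1$ when at
least one of them requests a query. Let $y^{(l)}_\tau$ be the value stored by tracker
$l$ at the start of step $\tau$, and let $y^{(0)}_\tau=0$. The prediction is
$\hat z_\tau=y_\tau^{(\hat l)}$, where
\begin{equation}\label{eq:lepski}
\hat l=\max\big\{0\le l\le\Lambda:\ \|y^{(i)}_\tau-y^{(i-1)}_\tau\|\le18\eps_i
\text{ for all }1\le i\le l\big\}.
\end{equation}
In particular, $\|\hat z_\tau\|\le18$ always.

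\begin{theorem}\label{thm:est}
Fix an interval $I\subseteq[N]$, a partition $I_1,\dots,I_k$ of $I$, and points $\mu_j$
with $\|\mu_j\|\le1$. Define
\[
\cB=\sum_j\sum_{\tau\in I_j}\|z_\tau-\mu_j\|
+\kappa^{1/3}\Big(\sum_j|I_j|^{2/3}+N^{1/6}|I|^{1/2}\Big).
\]
Then \textsc{Multi-Track} satisfies
\[
\E\sum_j\sum_{\tau\in I_j}\big(\|\hat z_\tau-\mu_j\|+q_\tau\big)=O(\Lambda^3\cB).
\]
\end{theorem}

The proof is in Appendix~\ref{app:est}.

\subsection{Optimal Adaptive Regret for Unknown Time-Varying Dynamics}

We divide time into $N=\lfloor T/h\rfloor$ epochs of length $h$. Epoch $\tau$ is one
step of \textsc{Multi-Track}, with target $z_\tau=\bar G_{\tau h}/R_G$. Given estimates
$\hat G_t$ and $\xnh_t$, define
\begin{equation}\label{eq:surr}
\begin{gathered}
\hat u_t(M)=\sum_{i<m}M^{[i]}\xnh_{t-i},\qquad
\hat x_t(M)=\xnh_t+\sum_{i<h}\hat G_{t-1}^{[i]}\hat u_{t-1-i}(M),\\
f_t(M)=c_t\big(\hat x_t(M),\hat u_t(M)\big).
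\end{gathered}
\end{equation}
The function $f_t$ is convex. We use the constants
\[
R_u=R_M\Rn,\quad R_0=20\sqrt h\,R_GR_u,\quad R=d_u\sqrt h\,R_0,\quad
\Gamma=LR_0^2h\sqrt m,\quad D=2\sqrt{d_u}\,R_M .
\]

\begin{algorithm}[ht]
\caption{\textsc{Track-Ctrl}}\label{alg:ctrl}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\xnh_1=0$, $\hat G_0=0$, \textsc{Multi-Track} with
parameters $N,R$, and the learner $\mathcal L$ of Lemma~\ref{lem:oco} on
$(\cM,\|\cdot\|_F)$ with parameters $\Gamma,D$
\For{$t=1,\dots,T$} \Comment{$\tau=\lceil t/h\rceil$}
\State If $t$ starts epoch $\tau$, get $(\hat z_\tau,q_\tau)$ from \textsc{Multi-Track};
use $(0,0)$ if $\tau>N$
\State Set $\hat G_t=R_G\hat z_\tau$ and get $M_t$ from $\mathcal L$
\State If $q_\tau=1$, play a fresh uniform $u_t\in\{\pm d_u^{-1/2}\}^{d_u}$; otherwise
play $u_t=\hat u_t(M_t)$
\State Observe $c_t$ and $x_{t+1}$, and give $\mathcal L$ a subgradient of $f_t$ at $M_t$
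\State Let $\xnh_{t+1}$ be the projection of $x_{t+1}-\sum_{i<h}\hat G_t^{[i]}u_{t-i}$
onto the ball of radius $\Rn$
\State If $t=\tau h$ and $q_\tau=1$, answer the query with
$\tilde z_\tau=(d_u/R_G)\,(x_{t+1}u_{t-i}^\top)_{i<h}$
\EndFor
\end{algorithmic}
\end{algorithm}

Given subgradients of the costs and Euclidean projections onto $\cM$,
Algorithm~\ref{alg:ctrl} runs in polynomial time.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{a:nat}--\ref{a:cost}, for every interval $I\subseteq[T]$ and every
partition $I_1,\dots,I_k$ of $I$, Algorithm~\ref{alg:ctrl} satisfies
\[
\sum_{j=1}^k\E[\Reg_{I_j}]\ \lesssim\
L\sum_{j=1}^k\Big(V_{I_j}+d_u^{2/3}|I_j|^{2/3}+\sqrt{md_u|I_j|}\Big)
+Ld_u^{2/3}\,T^{1/6}|I|^{1/2}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:ctrl}, has two steps. First, on every sample path,
the regret on a piece is bounded by the estimation error, the number of exploratory
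rounds, and $\sqrt{md_u|I_j|}$. Second, Theorem~\ref{thm:est} bounds the first two
quantities over all pieces together. This is why the last term of the theorem is paid
only once.

With $k=1$, Theorem~\ref{thm:main} and \eqref{eq:compare} imply \eqref{eq:old}. The
following consequences go further.

\begin{corollary}\label{cor:rates}
Algorithm~\ref{alg:ctrl} has all of the following guarantees.
\begin{enumerate}
\item[(a)] On every interval $I$, $\E[\Reg_I]=\Ot(V_I+T^{1/6}\sqrt{|I|})$.
\item[(b)] Suppose that, outside $C$ rounds, $G_t$ agrees with a sequence that is constant
on each piece of a partition $I_1,\dots,I_k$ of $[T]$. Then
$\sum_j\E[\Reg_{I_j}]=\Ot(C+k^{1/3}T^{2/3})$.
\item[(c)] Let $\Delta=\sum_{t<T}\|G_{t+1}-G_t\|$. For every partition of $[T]$ into $k$
pieces, $\sum_j\E[\Reg_{I_j}]=\Ot(\Delta^{1/4}T^{3/4}+k^{1/3}T^{2/3})$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Minimax rate]\label{cor:minimax}
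Fix $d_x,d_u\ge3$, $L\ge6$, $\Rn\ge4$, $R_G\ge2$, and any $\rho,m,R_M$. For large $T$ and
$0\le v\le T/10$, the minimax value of $\E[\Reg_{[T]}]$ over instances with
$V_{[T]}\le v$ is $\widetilde\Theta(v+T^{2/3})$.
\end{corollary}

\section{Discussion and Future Work}\label{sec:disc}

Our upper and lower bounds agree in their polynomial dependence on the horizon, the
interval length, the lengths of the regimes and the absolute variability. We have not
matched logarithmic factors or the dependence on dimension.

The cost in \eqref{eq:hard} is not smooth, and its kink is what makes slow changes of
input expensive. Our lower bound therefore leaves open the rate for smooth costs that are
not strongly convex. It also uses quadratic growth, so it does not cover globally
Lipschitz costs with unrestricted inputs. Finally, like \eqref{eq:old}, our upper bound
concerns expected regret against an oblivious adversary. The question raised in
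\cite{MGSH} about adaptive adversaries is not addressed here.

\appendix

\section{Adaptive Regret with Movement Costs}

Guarantees of the following kind are known \cite{DM,ZJYY}. For completeness we give a
short proof, which combines the chain of learners from \cite{DM} with a Prod-type update
in the spirit of \cite{SNL}.

\begin{lemma}\label{lem:oco}
Let $\mathcal K$ be a compact convex set of Euclidean diameter at most $D$. There is a
deterministic learner with iterates $M_t\in\mathcal K$ such that, for all vectors
$\nabla_1,\dots,\nabla_T$ of norm at most $\Gamma$, all intervals $J\subseteq[T]$ and all
$M\in\mathcal K$,
\[
\sum_{t\in J}\big(\langle\nabla_t,M_t-M\rangle+\Gamma\|M_{t+1}-M_t\|\big)
=O\big(\Gamma D\sqrt{|J|}\log T\big).
\]
\end{lemma}

\begin{proof}
Rescale so that $\Gamma=D=1$. For a sequence $v$ in $\mathcal K$, write
$\ell_t(v)=\langle\nabla_t,v_t\rangle+\|v_{t+1}-v_t\|$. Let $K=\lceil\log_4T\rceil$. For
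$0\le i\le K$, let $o^i$ be projected gradient descent with step $\eta_i=2^{-i}/6$. It
moves by at most $\eta_i$ per round, so the usual telescoping argument gives
\begin{equation}\label{eq:ogd}
\sum_{t\in J}\big(\ell_t(o^i)-\langle\nabla_t,M\rangle\big)
\le\frac1{2\eta_i}+\frac32\eta_i|J|.
\end{equation}
Set $v^K=o^K$. For $i<K$, abbreviate $\eta=\eta_i$, start from $p_1=1/T$, and define
\begin{gather*}
v^i_t=(1-p_t)v_t^{i+1}+p_to_t^i,\qquad
\alpha_t=\eta\big(\ell_t(v^{i+1})-\ell_t(o^i)-3\eta\big),\\
p_{t+1}=\mathrm{clip}_{[1/T,1]}\big(p_t(1+\alpha_t)\big).
\end{gather*}
The updates are computed after round $t$ in decreasing order of $i$. The output is
$M_t=v_t^0$.

We have $|\alpha_t|\le3\eta\le1/2$, and so $|p_{t+1}-p_t|\le3\eta p_t$. By the triangle
inequality,
\begin{align*}
\ell_t(v^i)&\le(1-p_t)\ell_t(v^{i+1})+p_t\ell_t(o^i)+3\eta p_t\\
&=\ell_t(v^{i+1})-p_t\alpha_t/\eta
\ =\ \ell_t(o^i)+3\eta+(1-p_t)\alpha_t/\eta .
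\end{align*}
Clipping raises the weight by at most $3\eta/T$, so
$-p_t\alpha_t\le p_t-p_{t+1}+3\eta/T$. Hence
\begin{equation}\label{eq:slow}
\sum_{t\in J}\big(\ell_t(v^i)-\ell_t(v^{i+1})\big)\le1/\eta_i+3.
\end{equation}
The function $\Psi(p)=\ln p-p$ is not decreased by clipping, and it varies by at most
$\ln T$ on $[1/T,1]$. Since $\ln(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$, we get
$\Psi(p_{t+1})-\Psi(p_t)\ge(1-p_t)\alpha_t-9\eta^2$. Hence
\begin{equation}\label{eq:fast}
\sum_{t\in J}\big(\ell_t(v^i)-\ell_t(o^i)\big)\le(\ln T)/\eta_i+12\eta_i|J|,
\end{equation}
which is also trivially true for $i=K$. Take the least $i$ with $4^i\ge|J|$, and add
\eqref{eq:ogd} and \eqref{eq:fast} at level $i$ to \eqref{eq:slow} at levels
$0,\dots,i-1$.
\end{proof}

\section{Robust Estimation of Time-Varying Sequences}\label{app:est}

Fix $I$, its partition and the points $\mu_j$ as in Theorem~\ref{thm:est}. Tracker $l$ is
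\emph{wrong} in step $\tau\in I_j$ if $\|y_\tau^{(l)}-\mu_j\|>6\eps_l$.

\subsection{Analysis of a Single Tracker}

Fix a tracker, with accuracy $\eps$ and window length $n$. Let $\cW$ be the set of indices
of the windows contained in $I$, and put $\Sigma=\sum_j(|I_j|/n)^{2/3}$. Since
$n\eps=\kappa^{1/3}n^{2/3}$, and a minimum is at most a geometric mean,
\begin{equation}\label{eq:units}
n\eps\,\Sigma\le\cB,\qquad
n\eps\min\big\{(N/n)^{1/3},|I|/n\big\}\le\cB,\qquad
n\eps\,|\cW|/N\le1\le\cB .
\end{equation}

We use two properties of the schedule. By induction $g_a\ge1$, so each function of $a$ in
the minimum defining $g_a$ grows by at most $1/2$ per window. New alarms only lower the
minimum. Therefore
\begin{equation}\label{eq:lip}
1\le g_a\le a^{1/3},\qquad g_{a+1}\le g_a+\tfrac12 .
\end{equation}
Also, for every event $E$ determined before $b_a$ is drawn,
\begin{equation}\label{eq:iw}
\E[b_ag_a\one_E]=\PP(E).
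\end{equation}

Call $a\in\cW$ \emph{clean} if $W_a$ lies in a single piece $I_j$ and
$\sum_{\tau\in W_a}\|z_\tau-\mu_j\|\le n\eps$. Call it \emph{dirty} otherwise. An audit of
$a\in\cW$ is \emph{good} if $a$ is clean and $\|y_a-\mu_j\|\le2\eps$, and \emph{bad}
otherwise. Put
\[
\beta=\E\sum_{a\in\cW:\ a\text{ has a bad audit}}g_a .
\]

\begin{lemma}[Dirty windows and bad audits]\label{lem:bad}
There are at most $2\cB/(n\eps)$ dirty windows, and $\beta\le3\cB/(n\eps)$.
\end{lemma}

\begin{proof}
The number of dirty windows that lie in a single piece is at most
$(n\eps)^{-1}\sum_j\sum_{\tau\in I_j}\|z_\tau-\mu_j\|$. If a window in $\cW$ meets several
pieces, those pieces have total length at least $n$. By subadditivity of $x^{2/3}$, they
contribute at least $1$ to $\Sigma$. Each piece meets at most two such windows, so there
are at most $2\Sigma$ of them. This proves the first claim.

For the second claim we use the Bernstein form of \cite[Theorem 3.4]{Pin}. If martingale
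differences $X_\tau$ in a Euclidean space have norm at most $c$, and the sum of their
conditional second moments is at most $s$, then
\[
\PP\Big(\big\|\textstyle\sum_\tau X_\tau\big\|_F\ge r\Big)
\le2\exp\Big(-\frac{r^2}{2(s+cr/3)}\Big).
\]
Condition on the past and on $b_a=1$. Apply this to
$X_\tau=\chi_\tau\tilde z_\tau-\eps z_\tau$, $\tau\in W_a$, with $c=2R$, $s=n\eps R^2$ and
$r=n\eps^2$. Except with probability $2\exp(-\kappa/(4R^2))\le1/N$, the estimate $y_a$ is
within $\eps$ of $n^{-1}\sum_{\tau\in W_a}z_\tau$. In a clean window this average is within
$\eps$ of $\mu_j$. By \eqref{eq:iw}, a clean window thus contributes at most $1/N$ to
$\beta$, and a dirty window at most $1$. Now use \eqref{eq:units}.
\end{proof}

Call a clean window \emph{missed} if the tracker is wrong in its first step. The stored
value is constant during a window, so the tracker is never wrong in a clean window that is
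not missed. Let $\mathcal F$ be the set of audited $a\in\cW$ that are missed or raise an
alarm, and put $Z=\sum_{a\in\mathcal F}g_a$. This one quantity controls both the errors and
the queries.

\begin{lemma}[Weight of detected errors]\label{lem:Z}
$n\eps\,\E[Z]=O(\Lambda\cB)$.
\end{lemma}

\begin{proof}
Write $a^-$ for the last audited window before $a$, when there is one. Every
$a\in\mathcal F$ is of at least one of three types:
\begin{enumerate}
\item[(1)] the audit of $a$ is bad;
\item[(2)] $a^-\in\cW$ and the audit of $a^-$ is bad;
\item[(3)] $a$ raises an alarm, lies in a single piece, and is the first audited window
contained in that piece.
\end{enumerate}
To see this, suppose the audit of $a$ is good and $W_a\subseteq I_j$. Then $a$ raises an
alarm, because being missed implies $\|y_a-y\|>6\eps-2\eps$. If $a$ is not of type (3),
then $W_{a^-}\subseteq I_j$. A good audit of $a^-$ would give
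$\|y_a-y_{a^-}\|\le4\eps$, contradicting the alarm. So $a$ is of type (2).

\emph{Type (1).} These windows have expected total weight at most $\beta$.

\emph{Type (2).} Let $\mathcal X$ be the set of all $a\in\cW$, audited or not, that satisfy
condition (2). Membership is decided before $b_a$ is drawn, so \eqref{eq:iw} gives
$\E\sum_{a\in\mathcal X}b_ag_a=\E|\mathcal X|$. By \eqref{eq:lip},
$g_a\le g_{a^-}+(a-a^-)/2$. As $a$ ranges over the audited elements of $\mathcal X$, the
windows $a^-$ are distinct and have bad audits, and the sets $\{a^-+1,\dots,a\}$ are
disjoint subsets of $\mathcal X$. Therefore
$\E|\mathcal X|\le\beta+\frac12\E|\mathcal X|$. The expected total weight of this type is
at most $2\beta$.

\emph{Type (3).} Here the bound holds on every sample path. Group these windows according
to the integer $i\ge0$ with $2^i\le g_a<2^{i+1}$. If $e<a$ are in group $i$, then $e$
raised an alarm, so the definition of $g_a$ gives
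\[
2^i\le g_a\le\max\big\{(a-e)^{1/3},\ (a-e)/2^{i+1}\big\}.
\]
Either alternative forces $a-e\ge4^i$. The pieces from the one containing $W_e$ to the one
containing $W_a$ thus have total length at least $4^in$. By subadditivity, they contribute
at least $4^{2i/3}\ge2^i$ to $\Sigma$.

Let $m_i$ be the size of group $i$, and sum this over its consecutive pairs. Its members
lie in distinct pieces, so each piece is counted at most twice. Hence
$(m_i-1)2^i\le2\Sigma$, and the group has weight at most
$2^{i+1}m_i\le4\Sigma+2^{i+1}$. By \eqref{eq:lip}, a nonempty group has
$2^i\le(N/n)^{1/3}$. The total weight of this type is therefore at most
$4\Lambda\Sigma+4(N/n)^{1/3}$.

Finally, \eqref{eq:iw} gives the separate bound $\E[Z]\le|\cW|\le|I|/n$. Together,
\[
\E[Z]\le3\beta+4\Lambda\Sigma+4\min\big\{(N/n)^{1/3},|I|/n\big\}.
\]
The claim follows from Lemma~\ref{lem:bad} and \eqref{eq:units}.
\end{proof}

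\begin{lemma}[Errors and queries]\label{lem:level}
In expectation, the tracker is wrong in $O(\Lambda\cB/\eps)$ steps of $I$ and makes
$O(\Lambda^2\cB)$ requests during $I$.
\end{lemma}

\begin{proof}
The steps of $I$ outside the windows in $\cW$ number at most
\[
\min\{2n,|I|\}\le2n^{1/3}|I|^{2/3}\le2\cB/\eps .
\]
Each has request probability at most $\eps$, so these steps respect both bounds.

Every other wrong step lies in a dirty or a missed window. By \eqref{eq:iw}, the expected
number of missed windows is at most $\E[Z]$. The first claim now follows from
Lemmas~\ref{lem:bad} and~\ref{lem:Z}.

For the second claim we may assume $\cW\neq\emptyset$. Let $a_0=\min\cW$. In the definition
of $g_a$, use the term $(a-e)^{1/3}$ for alarms $e<a_0$ and the term $(a-e)/(2g_e)$ for
alarms $e\ge a_0$. For $a\in\cW$ this gives
\[
\frac1{g_a}\le(a-a_0+1)^{-1/3}+\sum_{e\in\mathcal F,\ e<a}\frac{2g_e}{a-e}.
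\]
Sum over $a$, using $|\cW|^{2/3}\le\Sigma$ and $1+\ln N\le\Lambda$. The expected number of
audits in $\cW$ is at most $\frac32\Sigma+2\Lambda\E[Z]$. Each audit makes $n\eps$ requests
in conditional expectation, so \eqref{eq:units} and Lemma~\ref{lem:Z} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Fix $\tau\in I_j$ and put $\eps_0=1$. Level $0$ is never wrong, since $\|\mu_j\|\le1$. Let
$l^*\le\Lambda$ be the largest index such that none of the levels $0,\dots,l^*$ is wrong.
For $1\le i\le l^*$ we have
$\|y_\tau^{(i)}-y_\tau^{(i-1)}\|\le6\eps_i+6\eps_{i-1}=18\eps_i$. So $\hat l\ge l^*$ in
\eqref{eq:lepski}, and
\[
\|\hat z_\tau-\mu_j\|\le6\eps_{l^*}+\sum_{i>l^*}18\eps_i\le24\eps_{l^*}.
\]
Either $l^*=\Lambda$ or tracker $l^*+1$ is wrong. Hence
\[
\|\hat z_\tau-\mu_j\|\le\frac{12}{N}
+48\sum_{l=1}^\Lambda\eps_l\,\one\{\text{tracker $l$ is wrong in step $\tau$}\}.
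\]
Also, $q_\tau$ is at most the number of requests in step $\tau$. Sum over $\tau\in I$ and
apply Lemma~\ref{lem:level} to each of the $\Lambda$ trackers. \qed

\section{Adaptive Regret for Control of Unknown Dynamics}\label{app:ctrl}

Every input played by the learner or by a comparator has norm at most $R_u$, and so does
every $\hat u_t(M)$ with $M\in\cM$. Also $\|\hat G_t\|\le18R_G$. By \eqref{eq:markov} and
\eqref{eq:surr}, the pairs $(x_t,u_t)$, $(x_t^M,u_t^M)$ and $(\hat x_t(M),\hat u_t(M))$
therefore all lie in the convex set $\{\|x\|+\|u\|\le R_0\}$. On this set, $c_t$ takes
values in $[0,LR_0^2]$ and is $LR_0$-Lipschitz.

\subsection{Estimation of the Markov Operator}

\begin{lemma}\label{lem:oracle}
The answers given in Algorithm~\ref{alg:ctrl} implement Oracle~\ref{orc} for the targets
$z_\tau=\bar G_{\tau h}/R_G$.
\end{lemma}

\begin{proof}
Let $t=\tau h$ and $q_\tau=1$. Exploratory inputs are unit vectors, so
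$\|\tilde z_\tau\|_F\le d_u\sqrt h\,\|x_{t+1}\|\le R$. Condition on the history before the
epoch and on the estimator's coins in step $\tau$. In \eqref{eq:markov}, this fixes
$\xn_{t+1}$ and all terms with $i\ge h$. The inputs $u_{t-i}$ with $i<h$ are independent,
with mean zero and covariance $\mathrm{Id}/d_u$. So $d_ux_{t+1}u_{t-i}^\top$ has
conditional mean $G_t^{[i]}$.
\end{proof}

\subsection{Error Sensitivity}

The next lemma follows the decomposition used in \cite{SSH,MGSH}.

\begin{lemma}\label{lem:sens}
Let $J=[r,s]\subseteq[T]$ contain $Q_J$ exploratory rounds. On every sample path,
\[
\Reg_J\lesssim L\Big(\sum_{t\in J}\|\hat G_t-\bar G_t\|+Q_J+\sqrt{md_u|J|}\Big).
\]
\end{lemma}

\begin{proof}
Since $\Reg_J\le LR_0^2|J|$, we may assume $m\le|J|$. Put
$\delta_t=R_u(\sqrt h\,\|\hat G_t-\bar G_t\|+R_G/T)$ for $t\ge1$, and $\delta_t=0$ for
$t\le0$. Note that $\delta_t\lesssim1$. Since $\rho^h\le1/T$, every input sequence $v$
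bounded by $R_u$ satisfies
\begin{equation}\label{eq:delta}
\Big\|\sum_{i\ge0}G_t^{[i]}v_{t-i}-\sum_{i<h}\hat G_t^{[i]}v_{t-i}\Big\|\le\delta_t .
\end{equation}
Projection is nonexpansive and fixes $\xn_t$, so $\|\xnh_t-\xn_t\|\le\delta_{t-1}$ for all
$t$. Fix $M\in\cM$. We bound three differences.

\emph{Realized cost against surrogate cost.} For all $M',M''$ we have
$\|\hat u_t(M')-\hat u_t(M'')\|\le\sqrt m\,\Rn\|M'-M''\|_F$. Suppose that $t\ge r+h$ and
that none of the rounds $t-h,\dots,t$ is exploratory. Then $u_{t'}=\hat u_{t'}(M_{t'})$ in
each of these rounds $t'$, and \eqref{eq:delta} gives
\[
\|x_t-\hat x_t(M_t)\|\le2\delta_{t-1}+R_0\sqrt m\sum_{i=1}^h\|M_{t-i+1}-M_{t-i}\|_F .
\]
There are at most $h+(h+1)Q_J$ other rounds in $J$. By the choice of $\Gamma$,
\begin{equation}\label{eq:s1}
\sum_{t\in J}\big(c_t(x_t,u_t)-f_t(M_t)-\Gamma\|M_{t+1}-M_t\|_F\big)
\lesssim L\Big(1+Q_J+\sum_{t\in J}\delta_t\Big).
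\end{equation}

\emph{Surrogate regret.} The affine map $M'\mapsto(\hat x_t(M'),\hat u_t(M'))$ is
$R_0\sqrt m$-Lipschitz. So subgradients of $f_t$ at points of $\cM$ have norm at most
$LR_0^2\sqrt m\le\Gamma$. Every $M'\in\cM$ has $\|M'\|_F\le\sqrt{d_u}R_M$, so $\cM$ has
diameter at most $D$. By convexity and Lemma~\ref{lem:oco},
\begin{equation}\label{eq:s2}
\sum_{t\in J}\big(f_t(M_t)-f_t(M)+\Gamma\|M_{t+1}-M_t\|_F\big)\lesssim L\sqrt{md_u|J|}.
\end{equation}

\emph{Surrogate cost against comparator cost.} Put
$\nu_t=\sum_{i<m}\|M^{[i]}\|_\op\,\delta_{t-1-i}$. Then
$\|\hat u_t(M)-u_t^M\|\le\nu_t$. Applying \eqref{eq:delta} to $u^M$ gives
$\|\hat x_t(M)-x_t^M\|\le2\delta_{t-1}+18R_G\sum_{i=1}^h\nu_{t-i}$. Since
$\sum_i\|M^{[i]}\|_\op\le R_M$,
\begin{equation}\label{eq:s3}
\sum_{t\in J}\big(f_t(M)-c_t(x_t^M,u_t^M)\big)
\lesssim L\sum_{t=r-m-h}^{s}\delta_t\lesssim L\Big(m+\sum_{t\in J}\delta_t\Big).
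\end{equation}
Add \eqref{eq:s1}--\eqref{eq:s3}, use $m\le\sqrt{m|J|}$, and take the supremum over $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $H_j\in\{G_t:t\in I_j\}$ to minimize $\sum_{t\in I_j}\|G_t-H_j\|$. This sum is at
most $2V_{I_j}$. Indeed, for any $G$, the operator $G_{t'}$ with $t'\in I_j$ nearest to $G$
satisfies $\|G_t-G_{t'}\|\le2\|G_t-G\|$ for all $t\in I_j$. Put $\mu_j=\bar H_j/R_G$, so
that $\|\mu_j\|\le1$.

Let $E_j=\{\tau:\tau h\in I_j\}$. Then $|E_j|\le|I_j|$, and the nonempty $E_j$, if there
are any, partition an interval of $[N]$ of length at most $|I|$. Truncation does not
increase $\|\cdot\|$, so $\sum_{\tau\in E_j}\|z_\tau-\mu_j\|\le2V_{I_j}$. We also have
$\kappa^{1/3}\lesssim d_u^{2/3}$. By Lemma~\ref{lem:oracle} and Theorem~\ref{thm:est},
\begin{equation}\label{eq:plug}
\E\sum_j\sum_{\tau\in E_j}\big(\|\hat z_\tau-\mu_j\|+q_\tau\big)
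\lesssim\sum_j\big(V_{I_j}+d_u^{2/3}|I_j|^{2/3}\big)+d_u^{2/3}T^{1/6}|I|^{1/2}.
\end{equation}
All but at most $h$ rounds of $I_j$ belong to epochs in $E_j$. By the triangle inequality
through $\bar H_j$,
\[
\sum_{t\in I_j}\|\hat G_t-\bar G_t\|
\le2V_{I_j}+19hR_G+hR_G\sum_{\tau\in E_j}\|\hat z_\tau-\mu_j\|.
\]
Likewise $Q_{I_j}\le h+h\sum_{\tau\in E_j}q_\tau$. Insert these two bounds in
Lemma~\ref{lem:sens}, sum over $j$, and apply \eqref{eq:plug}. The additive terms $19hR_G$
and $h$ are absorbed because $|I_j|\ge1$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

For (a), take $k=1$ and use $|I|^{2/3}\le T^{1/6}|I|^{1/2}$. For (b), we have
$\sum_jV_{I_j}\le2R_GC$, and concavity gives $\sum_j|I_j|^{2/3}\le k^{1/3}T^{2/3}$.

For (c), the case $\Delta=0$ follows from (b). Otherwise, cut the partition further after
each multiple of $n=\lceil(T/\Delta)^{3/4}\rceil$. This cannot decrease the total regret.
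There are now at most $k+T/n$ pieces, and their absolute variabilities sum to at most
$n\Delta$. Theorem~\ref{thm:main} gives $\Ot(n\Delta+k^{1/3}T^{2/3}+Tn^{-1/3})$. This is
the stated bound, since $\Delta\le2R_GT$. \qed

\section{Lower Bounds}\label{app:lb}

We use three comparators: $u_t=\varsigma\,\xn_t[3]$ for $\varsigma\in\{-1,0,1\}$. All
belong to $\Pi$. Each plays $0$ in round $1$ and $\varsigma$ afterwards.

\subsection{Regret on a Block}

Consider a block $J=[r,r+n-1]$ on which $\theta_t=\theta$. Let $v_i=u_{r+i-1}$,
$1\le i\le n$, be the learner's inputs. Let $\bar v_i$ be $v_i$ clipped to $[-1,1]$, and
let $\gamma_i=|v_i-\bar v_i|$. Define the nondecreasing penalty
\[
P_q=\sum_{i=2}^q|v_i-v_{i-1}|+\sum_{i=1}^q\gamma_i^2,\qquad1\le q\le n .
\]

\begin{lemma}\label{lem:block}
On every sample path,
$\Reg_J\ge\sum_{i=1}^n(|\theta|+\theta\bar v_i)+P_n-8$, and each term of the sum is
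nonnegative.
\end{lemma}

\begin{proof}
We have $(v_i^2-1)_+=2\gamma_i+\gamma_i^2$ and $\theta v_i\ge\theta\bar v_i-\gamma_i$. So
on $J$ the learner pays at least
\[
\sum_{i<n}(\theta\bar v_i+\omega_{r+i-1}+2)+P_n .
\]
Take the comparator with $\varsigma=-\mathrm{sign}(\theta)$. Its state always has
$|x[1]|\le2$. Its first cost term is thus at most $4$ in round $r$, and sums to at most
$1+\sum_{i<n}(-|\theta|+\omega_{r+i-1}+2)$ over the rest of $J$. The extra $1$ accounts for
its zero input in round $1$. Its second cost term sums to at most $1$, and its third
vanishes. Subtract, and note that $0\le|\theta|+\theta\bar v_i\le2$ for every $i$,
including $i=n$.
\end{proof}

\subsection{The Information Bound}

Let $\lambda=\lfloor\log_2n\rfloor+1$ and $\sigma=1/(4\lambda)$. For $1\le i\le n$, let
$i'$ be $i$ minus the largest power of two dividing $i$. The multi-scale random walk of
\cite{DDKP} is
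\[
\zeta_0=0,\qquad\zeta_i=\zeta_{i'}+\xi_i,\qquad
\xi_i\sim\mathcal N(0,\sigma^2)\ \text{independent}.
\]
Let $\omega_{r+i-1}$ be $\zeta_i$ clipped to $[-1,1]$. Each $\zeta_i$ is a sum of at most
$\lambda$ increments. So the probability that any value is clipped is at most
$2ne^{-8\lambda}\le1/32$.

Condition on the algorithm's random seed and on the instance before round $r$. Write
$\PP_\theta$ for the resulting law on the block. Given $S>0$, define
\[
\eps=\frac1{100\sqrt{\lambda^3(1+S)}},\qquad
E_0=\{P_n>S\},\qquad
E_\pm=\Big\{P_n\le S,\ \pm\sum_{i=1}^n\bar v_i\ge0\Big\}.
\]

\begin{lemma}\label{lem:info}
If $|\theta|=\eps$ and $E$ is a union of some of $E_0,E_+,E_-$, then
$|\PP_\theta(E)-\PP_0(E)|\le1/8$.
\end{lemma}

\begin{proof}
Put $v_0=\bar v_0=\gamma_0=0$. We first show that, for every $q\le n$,
\begin{equation}\label{eq:width}
\sum_{i\le q}(v_i-v_{i'})^2\le6\lambda(1+P_q).
\end{equation}
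The intervals $(i',i]$ have at most $\lambda$ different lengths, and those of the same
length are disjoint. So each index lies in at most $\lambda$ of them, and equals $i'$ for
at most $\lambda$ values of $i$. Since $|\bar v_i-\bar v_{i'}|\le2$,
\[
(v_i-v_{i'})^2\le3\Big(2\sum_{j\in(i',i]}|\bar v_j-\bar v_{j-1}|
+\gamma_i^2+\gamma_{i'}^2\Big).
\]
Sum over $i\le q$. Using $|\bar v_1-\bar v_0|\le1$,
$|\bar v_j-\bar v_{j-1}|\le|v_j-v_{j-1}|$ and $1+\lambda\le2\lambda$, we obtain
\eqref{eq:width}.

Now replace the clipped walk by $\zeta$ itself, extending the algorithm arbitrarily to any
new observations. This changes each probability by at most $1/32$. Within the block, the
only new information the learner receives is the sequence $Y_i=\theta v_i+\zeta_i$. Both
$v_i$ and $P_i$ are functions of $Y_1,\dots,Y_{i-1}$, and these functions do not depend on
$\theta$. Form a stopped transcript by recording $Y_i$ when $P_i\le S$ and a blank
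otherwise. This transcript determines $E_0,E_+$ and $E_-$.

With $Y_0=0$ we have $Y_i=Y_{i'}+\theta(v_i-v_{i'})+\xi_i$, and $\xi_i$ is independent of
the earlier observations. By the chain rule and \eqref{eq:width}, the relative entropy
between the stopped transcripts under $\theta$ and under $0$ is
\[
\frac{\theta^2}{2\sigma^2}\,\E_\theta\sum_{i:P_i\le S}(v_i-v_{i'})^2
\le48\lambda^3\eps^2(1+S)=0.0048 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{0.0024}<1/16$.
The two clipping errors add at most $1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

On a piece of length $n$, take $S=n^{2/3}/\lambda$. Draw a walk and a uniform
$\theta\in\{\pm\eps\}$, independently of each other and of the other pieces. Since
$n\ge2^{\lambda-1}$, we have $S\ge1/2$. Thus $1+S\le3S$, which gives $\eps n\ge S/200$.

By Lemma~\ref{lem:block}, $\Reg_J+8$ is always nonnegative. It is at least
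$\min\{\eps n,S\}\ge S/200$ on $E_+\cup E_0$ when $\theta=\eps$, and on $E_-\cup E_0$ when
$\theta=-\eps$. These two events cover the sample space, so Lemma~\ref{lem:info} gives
\[
\tfrac12\PP_\eps(E_+\cup E_0)+\tfrac12\PP_{-\eps}(E_-\cup E_0)
\ge\tfrac12-\tfrac18=\tfrac38 .
\]
The expected regret on the piece is therefore at least $S/600-8$. Sum over the pieces and
use $\lambda\le\log_2(2n)$. The random instance is independent of the algorithm's seed, so
some fixed instance attains the bound. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}

Take $\lfloor T/n\rfloor\ge T/(2n)$ disjoint blocks of length $n$. Put independent clipped
walks on them, and set $\omega_t=0$ elsewhere. First let $\theta_t\equiv0$. The first cost
term then does not depend on the inputs. Comparing with the zero policy shows that
$\Reg_{[T]}$ is at least the sum of the penalties $P_n$ of the blocks. Hence some block $I$
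has $\E[P_n]\le2n\mathcal R/T$.

Put $S=4n\mathcal R/T$. By Markov's inequality, $E_0$ has probability at most $1/2$ on this
block. So for some sign $\varsigma$, the event $E_\varsigma$ has probability at least
$1/4$.

Now set $\theta_t=\varsigma\eps$ from the start of $I$ onward. The law of the earlier
history is unchanged. Averaging Lemma~\ref{lem:info} over that history and the seed shows
that $E_\varsigma$ still has probability at least $1/8$. By Lemma~\ref{lem:block},
$\E[\Reg_I]\ge\eps n/8-8$, and
\[
\eps n=\frac{n}{100\lambda^{3/2}\sqrt{1+4n\mathcal R/T}}
\ge\frac{\min\{n,\sqrt{nT/\mathcal R}\}}{100\sqrt5\,\lambda^{3/2}} .
\]
Again some fixed disturbance sequence attains the bound. Since $G_t=(B_t,0,0,\dots)$ is
constant on $I$, we have $V_I=0$. \qed

\subsection{Other Benchmarks and Controllable Systems}\label{app:variants}

Consider the LTI case $k=1$ of Theorem~\ref{thm:lb}, and write $b=(\theta,1,0)^\top$. Our
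comparators coincide with the Disturbance Action policies $u_t=\varsigma w_{t-1}[3]$ and
with the state feedback policies $u_t=\varsigma x_t[3]$. The closed-loop matrix of the
latter is $\varsigma be_3^\top$. With $Q=\mathrm{diag}(3,3,1)$ we have
$\|Q^{-1}be_3^\top Q\|_\op\le1/2$, so these policies are strongly stable with absolute
constants. The lower bound therefore holds against both classes.

For a controllable version, take three inputs and $B=[\,b,\ e_1,\ e_3\,]$. Then
$\|B\|_\op\le2$ and $\|B^{-1}\|_\op\le2$. Use the cost $c_t(x,u[1])+|u[2]|+|u[3]|$, which
still satisfies Assumption~\ref{a:cost} with $L=6$. A one-input learner for
\eqref{eq:hard} can simulate any learner for this system. It plays $u_t[1]$ and reports the
state $x_{t+1}+u_t[2]e_1+u_t[3]e_3$. By the triangle inequality, its total cost is at most
that of the simulated learner. The three comparators have the same costs in both systems,
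so the lower bound transfers.

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bound is Corollary~\ref{cor:rates}(a). Theorem~\ref{thm:lb} with $k=1$ gives the
lower bound $\Omega(T^{2/3}/\log T)$ on instances with $V_{[T]}=0$. This suffices when
$v\le T^{2/3}$.

For larger $v$ we use \cite[Theorem 3.1]{MGSH}, in the detailed form proved in that paper's
appendix. For $\sigma\in(0,1/8)$, with $T\sigma$ above an absolute constant, it gives a
distribution over instances on which every algorithm has expected regret $\Omega(T\sigma)$
against \textsc{Drc} policies with $m=R_M=1$. These instances have $d_x=d_u=3$, $L\le4$,
$A_t=0$, $\|w_t\|\le4$ and $\|B_t-\mathrm{Id}\|_\op\le\sigma$. Hence $V_{[T]}\le T\sigma$,
and we take $\sigma=v/T$. Both constructions extend to larger dimensions by adding
coordinates that affect neither the dynamics nor the cost. \qed

\end{document}
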